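\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Logarithmic Proof of Convergence for\\ Temporal-Differential Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given for the theorem of Bian and Jiang that continuous-time temporal-differential (CT-TD) learning converges with probability one.
One identity for the logarithm of the error yields stability, convergence, and a finite-time error bound together, with no exit times and no comparison with an ordinary differential equation.
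The basis functions may be unbounded, and the environment may have jumps.
The rate asserted in the original theorem is shown to be false in general.
It is proved under two conditions, neither of which can be dropped.
\end{abstract}

\section{Introduction}

An agent that evaluates a policy in a continuous environment has to learn from one correlated stream of data, often through unbounded basis functions.
The main difficulty in analyzing such an agent is that its weights multiply the noise.
The usual averaging estimates need bounded weights, while the weights stay bounded only because the noise averages out.

\citet{BJ} introduced CT-TD learning for this setting.
The central result of their paper, its Theorem 3, states that the algorithm converges with probability one and gives an error bound.
Their proof subtracts an auxiliary deterministic trajectory and then proceeds in three stages.
It excludes superexponential growth, obtains boundedness from a fourteen-term estimate on the crossings of exponentially growing shells, and finally turns to convergence.

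The aim of this paper is to replace these stages by one computation.
We append a constant entry to the error, so that the algorithm becomes a homogeneous linear system with state $u$.
The first-order change of $\log|u|^2$ depends on $u$ only through the projection $uu^T/|u|^2$.
However large the weights are, this projection is bounded and moves slowly.
One integration by parts therefore averages the noise over the whole time axis, before anything is known about stability.
The only tools are It\^o's formula and the basic theory of square-integrable martingales.

Two points should be made about the strength of the result.
First, convergence is proved under the original assumptions, for every admissible step size and every initial condition (Theorem \ref{thm:main}).
Second, the error bound printed by \citet{BJ} cannot be proved as it stands, because it is false (Proposition \ref{prop:false}).
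Theorem \ref{thm:main} gives a corrected bound.
For normalized basis functions, it implies the printed bound for exactly those step sizes for which that bound holds in all environments (Corollary \ref{cor:printed}).

\section{Related Works}

Temporal-difference learning in continuous time was studied by \citet{Doya}, and a martingale formulation was given by \citet{JZ}.
In discrete time, \citet{TVR} proved convergence by showing that the mean dynamics are dissipative and then invoking a general theorem of \citet{BMP}.
We use the same dissipativity argument, and the use of Poisson's equation follows \citet{BMP}; see \citet{SS} for its use in continuous time.

Recent discrete-time proofs deal with stability in several ways.
\citet{Kara} assumes bounded coefficients, stops the iteration on dyadic spheres, and shows separately that it does not escape.
\citet{Borkar} allow unbounded coefficients under a geometric drift condition, and obtain boundedness from a rescaled differential equation.
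The shortest argument known to us, and the closest to ours, is that of \citet{LXZ}.
They add a Poisson correction to a Lyapunov function of quadratic growth, prove that the sum is coercive after a shift, and apply a rate theorem for almost-supermartingales.
Their result covers nonlinear updates, but it needs bounds on the noise and on the correction that are uniform over the state space.
Such bounds are not available here.
With the logarithm, the correction is small regardless of the size of the weights, so the uniform bounds, the coercivity step, and the almost-supermartingale theorem can all be omitted.

The devices we combine are classical.
Writing the logarithm of the norm of a linear system in terms of its direction goes back to \citet{Furstenberg} and \citet{Khasminskii}.
Perturbed Lyapunov functions were developed by \citet{BP}, and our identification of the limit follows the pattern of \citet{RS}.
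\citet{BJ} themselves use $\log(1+|\cdot|^2)$, without a correction, to limit the growth rate, and they use a Poisson correction with the quadratic function in their second stage.
Our observation is that correcting the logarithm proves everything at once.

\section{Problem Formulation}\label{sec:problem}

We write $U\cdot V=\operatorname{tr}(U^TV)$ and $|U|^2=U\cdot U$ for both vectors and matrices.
The environment $\{x_t\}_{t\ge0}$ is a c\`adl\`ag, time-homogeneous strong Markov process with stationary distribution $\mu$ and generator $\mA$, whose domain is $\mathcal D(\mA)\subseteq L^2_\mu$.
We abbreviate $f(x_t)$ to $f_t$, and a minus sign in a subscript indicates a left limit.

Fix a reward $r\in L^2_\mu$, a discount rate $\gamma>0$, and a vector $\phi$ of $N$ linearly independent functions in $\mathcal D(\mA)$.
Let
\[
\Sigma=\mE_\mu[\phi\phi^T],\qquad A=\mE_\mu[\phi\,\mA\phi^T]-\gamma\Sigma,\qquad b=\mE_\mu[\phi r],
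\]
and let $\kappa$ be the largest constant such that
\begin{equation}\label{eq:kappa}
v^TAv\le-\kappa|v|^2,\qquad\forall v\in\mR^N.
\end{equation}
For $f=v^T\phi$, stationarity and the Cauchy--Schwarz inequality give $\mE_\mu[f_0f_t]\le\mE_\mu[f^2]$.
Differentiating at $t=0$ gives $\mE_\mu[f\mA f]\le0$.
Hence $\kappa\ge\gamma\lambda_m>0$, where $\lambda_m$ is the smallest eigenvalue of $\Sigma$.
In particular, $c^*=-A^{-1}b$ is well defined.
The function $\phi^Tc^*$ solves the projected Bellman equation, and the learning task is to find $c^*$ from one trajectory.

\section{Convergence of On-line Learning}\label{sec:main}

The CT-TD algorithm is the linear stochastic differential equation
\begin{equation}\label{eq:td}
dc_t=\alpha_t\phi_{t-}\left(c_{t-}^Td\phi_t-\gamma c_t^T\phi_t\,dt+r_t\,dt\right),\qquad c_0\in\mR^N.
\end{equation}
The step size $\alpha_t>0$ is continuously differentiable and nonincreasing, with $\int_0^\infty\alpha_t\,dt=\infty$ and $\int_0^\infty\alpha_t^2\,dt<\infty$.
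The following are Assumptions 1, 2, and 4 of \citet{BJ}.

\begin{assumption}[Ergodicity]\label{as:erg}
The environment is irreducible, aperiodic, and positive recurrent.
\end{assumption}

\begin{assumption}[Poisson equation]\label{as:poisson}
There are $\psi_1,\psi_2,\psi_3$ with entries in $\mathcal D(\mA)$ such that
\[
\mA\psi_1=\phi\,\mA\phi^T-\mE_\mu[\phi\,\mA\phi^T],\qquad \mA\psi_2=\phi\phi^T-\Sigma,\qquad \mA\psi_3=\phi r-b.
\]
\end{assumption}

\begin{assumption}[Finite moments]\label{as:mom}
There is a function $\varphi\ge0$ such that $(df_t)^2\le\varphi_t\,dt$ for every entry $f$ of $\phi,\psi_1,\psi_2,\psi_3$, and
\[
h=1+\varphi+\sum_{i=1}^3\left(|\psi_i|+|\mA\psi_i|\right)\quad\text{satisfies}\quad\mE_\mu[h^4]<\infty.
\]
\end{assumption}

Assumption \ref{as:erg} is understood in the usual Harris sense.
We use only its consequence that the law of $x_t$ tends to $\mu$ in total variation \citep[Theorem 6.1]{MT}.
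As in \citet{BJ}, Dynkin's formula is taken to hold from each initial state, so that $M^f_t=f_t-f_0-\int_0^t\mA f_s\,ds$ is a c\`adl\`ag martingale for each entry $f$ above.
They interpret $(df_t)^2$ as $d[M^f]_t$.
We need only the weaker bound $d\langle M^f\rangle_t\le\varphi_t\,dt$ on the predictable variation, which allows jumps.

Call a continuously differentiable function $w$ a \emph{rate function} if
\begin{equation}\label{eq:rate}
w_0=1,\qquad 0\le\dot w_t\le\kappa\alpha_tw_t,\qquad\int_0^\infty\alpha_t^2w_t^2\,dt<\infty.
\end{equation}
The constant $w\equiv1$ is always a rate function.
Given $w$, put
\[
\beta_t=\alpha_tw_t,\qquad\rho_t=\beta_t^2+|\dot\alpha_t|+|\dot\beta_t|.
\]
Since $\beta>0$ and $\dot\beta\le\kappa\beta^2$, we have $\int_0^\infty|\dot\beta|\,dt\le\beta_0+2\kappa\int_0^\infty\beta^2dt$.
Thus $\beta$ is bounded and $\rho$ is integrable.
It follows that
\begin{equation}\label{eq:init}
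\mE\left[h_0^2+\int_0^\infty\rho_th_t^4\,dt\right]<\infty
\end{equation}
whenever $\sup_t\mE[h_t^4]<\infty$, which is a hypothesis of the main lemma of \citet{BJ}.
In particular, \eqref{eq:init} holds when $x_0$ has law $\mu$, and therefore also from $\mu$-almost every initial state.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:erg}--\ref{as:mom} hold.
For every $c_0$ and every law of $x_0$, the solution of \eqref{eq:td} converges to $c^*$ with probability one.
For every rate function $w$,
\[
\Xi=\sup_{t\ge0}w_t^2|c_t-c^*|^2<\infty\quad\text{with probability one.}
\]
Under \eqref{eq:init}, there is also a constant $C$, independent of $c_0$, such that
\begin{equation}\label{eq:logbound}
\mE\left[\log(1+\Xi)\right]\le\log\left(1+|c_0-c^*|^2\right)+C.
\end{equation}
\end{theorem}
The proof is given in Appendix \ref{app:main}.

Since $\Xi\ge|c_0-c^*|^2$, Markov's inequality turns \eqref{eq:logbound} into a finite-time bound.
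With probability at least $1-1/\epsilon$,
\[
|c_t-c^*|^2\le\left(\left(1+|c_0-c^*|^2\right)e^{C\epsilon}-1\right)w_t^{-2},\qquad\forall t\ge0.
\]

In \eqref{eq:rate}, the bound on $\dot w$ reflects the speed of the mean dynamics, and the integral condition reflects the noise.
For example, take $\alpha_t=a(1+t)^{-\eta}$ and $w_t=(1+t/T)^\nu$ with $\nu\ge0$.
We obtain $|c_t-c^*|=O(t^{-\nu})$ with probability one if $\eta=1$, $\nu\le\kappa a$, and $\nu<1/2$ (take $T=1$), or if $1/2<\eta<1$ and $\nu<\eta-1/2$ (take $T$ large).
These are the analogues of the exponents found by \citet{LXZ} for bounded noise.

We now turn to the bound printed by \citet{BJ}.
Let
\[
\tau_t=\int_0^t\alpha_s\,ds,\qquad A_k=\alpha_k^2+\int_k^\infty\alpha_t^2\,dt+\left(\int_k^\infty\alpha_t^2\,dt\right)^2.
\]
They assert that, for some constants $C_0,C_1$ and sufficiently large $\epsilon$ and $k$,
\begin{equation}\label{eq:printed}
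|c_t-c^*|^2<\epsilon\left(|c_0-c^*|^2+\sqrt{A_kC_0}\,(2^\epsilon-1)e^{2C_1k}\right)e^{-2\gamma\tau_t}
\end{equation}
with probability at least $1-A_kC_0-2/\epsilon$, and that $|c_t-c^*|=O(e^{-\gamma\tau_t})$ with probability one.

\begin{corollary}\label{cor:printed}
Let Assumptions \ref{as:erg}--\ref{as:mom} hold, and suppose that
\begin{equation}\label{eq:two}
\kappa\ge\gamma\qquad\text{and}\qquad\int_0^\infty\alpha_t^2e^{2\gamma\tau_t}\,dt<\infty.
\end{equation}
Then $|c_t-c^*|=O(e^{-\gamma\tau_t})$ with probability one.
For any $C_0,C_1>0$, any $k$, and all sufficiently large $\epsilon$, inequality \eqref{eq:printed} holds for all $t$ simultaneously with probability at least $1-A_kC_0-2/\epsilon$.
Under \eqref{eq:init}, it suffices that $\epsilon\sqrt{A_kC_0}\,e^{2C_1k}\ge1$ and $\epsilon\ge\epsilon_0$, where $\epsilon_0$ does not depend on $k$.
\end{corollary}
The proof is given in Appendix \ref{app:cor}.
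The first condition in \eqref{eq:two} holds whenever the basis is normalized so that $\Sigma\ge I$.

\section{An Ornstein--Uhlenbeck Example}

In this section, we show that neither condition in \eqref{eq:two} can be removed.
Let $N=1$ and $dx_t=-x_t\,dt+\sqrt2\,dW_t$, where $W$ is a Brownian motion and $x_0$ is any fixed real number.

\begin{proposition}\label{prop:false}
Fix $\gamma$ and a step size, and consider either of the following cases:
\begin{enumerate}
\item[(a)] $\phi\equiv\sqrt\lambda$ with $0<\lambda<1$, $r\equiv0$, and $c_0\ne0$;
\item[(b)] $\phi\equiv1$, $r(x)=x$, and $\int_0^\infty\alpha_t^2e^{2\gamma\tau_t}dt=\infty$.
\end{enumerate}
Then Assumptions \ref{as:erg}--\ref{as:mom} hold, with $\kappa=\gamma\lambda$ in (a) and $\kappa=\gamma$ in (b), but
\[
\lim_{t\to\infty}\mP\left(|c_t-c^*|\le Ke^{-\gamma\tau_t}\right)=0,\qquad\forall K<\infty.
\]
\end{proposition}
The proof is given in Appendix \ref{app:false}.

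In both cases the probability of \eqref{eq:printed} tends to zero as $t$ grows, whatever the constants, and $e^{\gamma\tau_t}|c_t-c^*|$ is unbounded with probability one.
Case (b) includes the values $\gamma=1$ and $\alpha_t=0.7/(1+t)$ used in the first experiment of \citet{BJ}.
The two cases correspond to two steps of the original proof.
That proof uses \eqref{eq:kappa} with $\gamma$ in place of $\kappa$.
It also infers exponential decay from an integral inequality $f(t)\le C-2\gamma\int_0^t\alpha_sf(s)\,ds$, which does not imply it.

\section{Conclusions}

The convergence of CT-TD learning follows from It\^o's formula for a logarithm and one integration by parts.
The same computation bounds the error uniformly in time, and a scalar example identifies the step sizes for which the originally stated rate is valid.
The proof uses little besides linearity and dissipativity, so it would be natural to try it on algorithms with eligibility traces.
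Another question is whether it can give sharper rates for $\alpha_t=a(1+t)^{-\eta}$ with $\eta<1$, where we do not claim that our exponents are optimal.

\appendix

\section{Review of Stochastic Calculus}\label{app:review}

The facts below can be found in \citet{Protter}.
A linear equation driven by semimartingales, such as \eqref{eq:td}, has a unique c\`adl\`ag solution on $[0,\infty)$.
For vector and matrix processes, the brackets $[\,\cdot\,]$, $[\,\cdot\,,\cdot\,]$, and $\langle\,\cdot\,\rangle$ are summed over the entries.
The product rule is
\[
d(U\cdot V)=U_-\cdot dV+V_-\cdot dU+d[U,V],\qquad\text{and}\qquad 2\,|d[U,V]|\le d[U]+d[V].
\]
For a smooth function $F$, It\^o's formula states that $dF(U)=F'(U_-)\,dU+dR$, where
\[
R_t=\frac12\sum_{i,j}\int_0^t\partial_{ij}F(U_-)\,d[U_i,U_j]^c+\sum_{s\le t}\left(F(U_s)-F(U_{s-})-F'(U_{s-})\Delta U_s\right).
\]
If $F$ is concave, then $R$ is nonincreasing.

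Let $m$ be a locally square-integrable martingale with $m_0=0$.
Then $\mE\int H\,d[m]=\mE\int H\,d\langle m\rangle$ for every predictable $H\ge0$.
If $\mE\langle m\rangle_\infty<\infty$, then $m$ converges with probability one and $\mE\sup_t|m_t|^2\le4\,\mE\langle m\rangle_\infty$.

From now on, $C$ denotes finite constants that do not depend on time, on the sample path, or on $c_0$.
We call a process $Y$ \emph{tame} if
\[
Y-Y_0=F+m,\qquad\text{with}\qquad\mE\int_0^\infty|dF|+\mE\langle m\rangle_\infty\le C.
\]
By the preceding facts, a tame process has a finite limit with probability one, and $\mE\sup_t|Y_t-Y_0|\le C$.
Sums of tame processes are tame, and so are their integrals against predictable processes bounded by $C$.

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix a rate function $w$.
We assume \eqref{eq:init} until the last step.
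Since $\beta$ is bounded and $h\ge1$, this gives
\begin{equation}\label{eq:integrable}
\mE\int_0^\infty\left(\rho h^2+\beta^2h^2+\beta^3h^3+\beta^4h^4\right)dt\le C.
\end{equation}

\paragraph{Step 1: a homogeneous system.}
Let $\tilde c=c-c^*$, $\Psi=\psi_1-\gamma\psi_2$, $\zeta=\Psi c^*+\psi_3$, and $dM=d\phi-\mA\phi\,dt$.
By Assumption \ref{as:poisson} and $Ac^*+b=0$, equation \eqref{eq:td} reads
\[
d\tilde c=\alpha\left((A+\mA\Psi)\tilde c+\mA\zeta\right)dt+\alpha\phi_-\,dM^T(\tilde c_-+c^*).
\]
Hence $u=\begin{bmatrix}w\tilde c\\1\end{bmatrix}$ satisfies $du=(D\,dt+dL)\,u_-$, where $dL=\ell\,dt+dn$ and
\[
D=\begin{bmatrix}\alpha A+\frac{\dot w}{w}I&0\\0&0\end{bmatrix},\quad
\ell=\begin{bmatrix}\alpha\mA\Psi&\beta\mA\zeta\\0&0\end{bmatrix},\quad
dn=\begin{bmatrix}\alpha\phi_-dM^T&\beta\phi_-dM^Tc^*\\0&0\end{bmatrix}.
\]
We correct the noise $L$ by the following process $Q$, whose differential is given by Dynkin's formula:
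\[
Q=\begin{bmatrix}\alpha\Psi&\beta\zeta\\0&0\end{bmatrix},\qquad
dQ=(\ell+q)\,dt+dm,\qquad
q=\begin{bmatrix}\dot\alpha\Psi&\dot\beta\zeta\\0&0\end{bmatrix}.
\]
Here $m$ is a local martingale.
Since $\alpha\le\beta$ and $|\phi|^2=|\Sigma+\mA\psi_2|\le Ch$, Assumption \ref{as:mom} yields
\begin{equation}\label{eq:sizes}
|D|+|\ell|+|Q|\le C\beta h,\qquad|q|\le C\rho h,\qquad d\langle n\rangle+d\langle m\rangle\le C\beta^2h^2\,dt.
\end{equation}
The drift $\ell$ cancels in $L-Q$, so $L-Q$ is tame by \eqref{eq:integrable}.

\paragraph{Step 2: the correction vanishes.}
In
\[
d|Q|^2=2Q\cdot(\ell+q)\,dt+2Q_-\cdot dm+d[m],
\]
the first term has size at most $C\rho h^2dt$, the second has predictable variation at most $C\beta^4h^4dt$, and $\mE[m]_\infty=\mE\langle m\rangle_\infty\le C$.
Thus $|Q|^2$ is tame.
Moreover, $\mE|Q_0|^2+\mE\int_0^\infty|Q|^2dt\le C$, so the limit of $|Q|^2$ is zero.
Therefore
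\begin{equation}\label{eq:Q}
Q_t\to0\ \text{with probability one},\qquad\mE\sup_t|Q_t|^2\le C.
\end{equation}

\paragraph{Step 3: integration by parts.}
Let $P=uu^T/|u|^2$, so that $|P|=1$.
By It\^o's formula (Lemma \ref{lem:P}),
\[
dP=G(D\,dt+dL)+dR,\qquad|dR|+d[P]\le C\,d[n],
\]
where $G$ is a predictable linear map of norm at most $C$.
The product rule gives
\[
d(P\cdot Q)-P_-\cdot dQ=Q_-\cdot G(D\,dt+dL)+Q_-\cdot dR+d[P,Q].
\]
By \eqref{eq:sizes}, the first term on the right has drift of size at most $C\beta^2h^2dt$, and its martingale part has predictable variation at most $C\beta^4h^4dt$.
The second has expected total variation at most $C\,\mE\int|Q_-|\,d\langle n\rangle\le C\,\mE\int\beta^3h^3dt$.
The third has total variation at most $C([n]_\infty+[m]_\infty)$.
All three are tame by \eqref{eq:integrable}.
Since $\int P_-\cdot d(L-Q)$ is tame as well,
\begin{equation}\label{eq:parts}
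\int_0^tP_-\cdot dL-P_t\cdot Q_t\quad\text{is tame.}
\end{equation}

\paragraph{Step 4: the logarithm.}
Let $S=|u|^2=1+w^2|\tilde c|^2$.
Then
\[
dS=2S_-\,P_-\cdot(D\,dt+dL)+d[u],\qquad d[u]\le S_-\,d[n].
\]
By concavity, $d\log S=dS/S_--dJ$, where $J$ is nondecreasing and $J_0=0$.
Integrating, we obtain
\begin{equation}\label{eq:identity}
\log S_t+K_t=\log S_0+Y_t,
\end{equation}
where
\[
K_t=J_t-2\int_0^tP\cdot D\,ds,\qquad Y_t=2\int_0^tP_-\cdot dL+\int_0^t\frac{d[u]}{S_-}.
\]
By \eqref{eq:parts} and $\mE[n]_\infty\le C$, the process $Y-2P\cdot Q$ is tame.
With \eqref{eq:Q}, this shows that $Y$ has a finite limit with probability one and that $\mE\sup_t|Y_t|\le C$.
The process $K$ is nondecreasing, because \eqref{eq:kappa} and \eqref{eq:rate} give
\[
-P\cdot D\ge\left(\kappa\alpha-\frac{\dot w}{w}\right)\left(1-\frac1S\right)\ge0.
\]

Both terms on the left of \eqref{eq:identity} are therefore nonnegative.
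Dropping $K_t$ proves \eqref{eq:logbound}, and hence $\Xi<\infty$.
Dropping $\log S_t$ shows that $K_\infty<\infty$, and then \eqref{eq:identity} shows that $S_t$ has a finite limit.
For $w\equiv1$ we have in addition
\[
2\kappa\int_0^\infty\alpha_t\left(1-\frac1{S_t}\right)dt\le K_\infty<\infty.
\]
Since $\int_0^\infty\alpha_t\,dt=\infty$, the limit of $S_t$ must be $1$.
That is, $c_t\to c^*$ with probability one.

\paragraph{Step 5: arbitrary initial laws.}
For an integer $k$, the algorithm restarted at time $k$ has step size $\alpha_{k+t}$ and rate function $w_{k+t}/w_k$.
For these data, \eqref{eq:init} holds from every state in a set $X_k$ with $\mu(X_k)=1$, and $X_k$ does not depend on the starting weight.
Condition on the past up to time $k$.
By the Markov property and Steps 1--4, we have $c_t\to c^*$ and $\Xi<\infty$ almost surely on the event $\{x_k\in X_k\}$.
By Assumption \ref{as:erg}, the probability of this event tends to one as $k\to\infty$.
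\qed

\subsection{Proof of Corollary \ref{cor:printed}}\label{app:cor}

By \eqref{eq:two}, $w_t=e^{\gamma\tau_t}$ is a rate function.
Hence $\Xi<\infty$ with probability one, which is the asserted rate.
Inequality \eqref{eq:printed} holds for all $t$ outside the event
\[
\left\{\Xi\ge\epsilon\sqrt{A_kC_0}\,e^{2C_1k}(2^\epsilon-1)\right\}.
\]
As $\epsilon\to\infty$, the probability of this event tends to zero, so it is eventually below $A_kC_0$.
If $\epsilon\sqrt{A_kC_0}\,e^{2C_1k}\ge1$, the probability is at most $\mP(\log_2(1+\Xi)\ge\epsilon)$, which does not depend on $k$.
Under \eqref{eq:init}, $\log_2(1+\Xi)$ is integrable, so this is $o(1/\epsilon)$.
\qed

\subsection{Proof of Proposition \ref{prop:false}}\label{app:false}

The Ornstein--Uhlenbeck process satisfies Assumption \ref{as:erg}, and $\mu$ is the standard normal law.
Assumptions \ref{as:poisson} and \ref{as:mom} hold with $\psi_1=\psi_2=0$ and $\varphi\equiv2$, taking $\psi_3=0$ in (a) and $\psi_3(x)=-x$ in (b).
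In both cases $A=-\gamma\phi^2$ and $c^*=0$.

In case (a), $e^{\gamma\tau_t}|c_t|=|c_0|e^{\gamma(1-\lambda)\tau_t}\to\infty$.

In case (b), $\dot c_t=\alpha_t(x_t-\gamma c_t)$.
With $\beta_t=\alpha_te^{\gamma\tau_t}$, this gives
\[
e^{\gamma\tau_t}c_t=c_0+\int_0^t\beta_sx_s\,ds,
\]
which is Gaussian.
For $v\le s$ we have $\operatorname{Cov}(x_s,x_v)=e^{-(s-v)}(1-e^{-2v})\ge0$.
If $s\ge2$ and $s-1\le v\le s$, this covariance exceeds $1/4$, and $\beta_v\ge e^{-\gamma\alpha_0}\beta_s$.
The variance of $e^{\gamma\tau_t}c_t$ therefore satisfies
\[
\sigma_t^2=2\int_0^t\!\int_0^s\beta_s\beta_v\operatorname{Cov}(x_s,x_v)\,dv\,ds\ge\frac{e^{-\gamma\alpha_0}}2\int_2^t\beta_s^2\,ds\longrightarrow\infty.
\]
Thus $\mP(e^{\gamma\tau_t}|c_t|\le K)\le K/\sigma_t\to0$.
\qed

\section{Technical Lemma}

The following lemma was used in Step 3 with $dB=D\,dt+dL$, for which $[B]=[n]$.

\begin{lemma}\label{lem:P}
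Let $B$ be a matrix semimartingale, let $du=dB\,u_-$, and suppose that the last entry of $u$ is always $1$.
Then $P=uu^T/|u|^2$ satisfies $dP=G(dB)+dR$, where $G$ is a predictable linear map of norm at most $C$ and $|dR|+d[P]\le C\,d[B]$.
The constant depends only on the dimension.
\end{lemma}

\begin{proof}
The map $p(u)=uu^T/|u|^2$ is bounded, smooth away from the origin, and homogeneous of degree zero.
Hence $|p'(u)|\le C/|u|$ and $|p''(u)|\le C/|u|^2$.
For nonzero $u$ and $u+v$, we also have
\[
|p(u+v)-p(u)|\le C\frac{|v|}{|u|},\qquad|p(u+v)-p(u)-p'(u)v|\le C\frac{|v|^2}{|u|^2}.
\]
These follow from Taylor's formula if $|v|\le|u|/2$, and from the bounds on $p$ and $p'$ otherwise.
Apply It\^o's formula to $p(u)$, and set $G(H)=p'(u_-)(Hu_-)$.
The derivative bounds control $G$ and the continuous parts of $R$ and $[P]$, and the displayed bounds control their jumps.
Altogether, $G$ has norm at most $C$, and $|dR|+d[P]\le C\,d[u]/|u_-|^2\le C\,d[B]$.
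\end{proof}

\end{document}
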